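# Iterate-dependent Markov noise that the mean field cannot see: exact thresholds for a two timescale primal-dual recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yaji and Bhatnagar proposed a two timescale primal-dual recursion for convex programs whose data are averages over a Markov chain. The transition kernel may depend on the primal iterate, but its stationary distribution does not, so this dependence leaves no trace in the mean fields. We ask whether it can nevertheless change what the recursion computes, and show that it can. On a feasible problem the multipliers can diverge and the primal iterates can converge to a non-optimal point. On an infeasible problem the long run average of the observed constraint residuals can vanish, even for a Lipschitz kernel. We give necessary and sufficient conditions, in terms of the step sizes and the modulus of continuity of the kernel, for stability, for convergence to the optimum, and for detection of infeasibility. The second characterization uses a regularity property of the modulus and covers all Hölder classes. Under continuity alone, no admissible step sizes guarantee any of the three.

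## 1 Introduction

A two timescale stochastic approximation scheme with Markov noise has the form
$$
\begin{aligned}
Y_{n+1}-Y_n-b_nM^{(2)}_{n+1}&\in b_nH_2(X_n,Y_n,S_n),\\
X_{n+1}-X_n-a_nM^{(1)}_{n+1}&\in a_nH_1(X_n,Y_n,S_n),
\end{aligned}
$$
where $b_n/a_n\to0$ and the transition kernel of $\{S_n\}$ depends on the iterates. Borkar [2] analyzed single-valued drifts without Markov noise. Markov noise was added in [3], set-valued drifts in [4], and both by Yaji and Bhatnagar [1]. Bounded iterates track certain mean fields, which are obtained by averaging the drifts.

The application in [1, Sec. 6] is the problem
$$
\min_x\ f_\mu(x)\quad\text{subject to}\quad C_\mu x=w_\mu. \tag{1}
$$
Here $f_\mu,C_\mu,w_\mu$ are the averages of $f(\cdot,s),C(s),w(s)$ under an unknown law $\mu$ on a finite set. The recursion is
$$
\begin{aligned}
Y_{n+1}&=Y_n+b_n\big(C(S_n)X_n-w(S_n)\big),\\
X_{n+1}&=X_n-a_n\big(g_n+C(S_n)^TY_n\big)+a_nM_{n+1},\qquad g_n\in\partial f(X_n,S_n).
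\end{aligned} \tag{2}
$$
The next state is drawn from a kernel $\Pi_{X_n}$, and every $\Pi_x$ has stationary distribution $\mu$. The mean fields are thus those of independent sampling from $\mu$, and convergence is proved in [1] on the assumption that the iterates are bounded.

This raises a question. Without that assumption, is a dependence of $\Pi_x$ on $x$ that preserves $\mu$ still harmless?

The question also arises for infeasible problems. In [1] each equation $C(s)x=w(s)$ is assumed solvable, and feasibility of (1) is inferred from this. The inference fails in general, as the equations $x=1$ and $-x=1$ with equal weights show. Let $v$ be the vector of least norm of the form $C_\mu x-w_\mu$, and put
$$
t_n:=1+\sum_{k<n}b_k .
$$
Up to a vanishing term, $Y_n/t_n$ is the weighted average of the observed residuals. The mean fields predict $Y_n/t_n\to v$, which certifies infeasibility when $v\ne0$.

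### 1.1 Contributions and comparison with the state of the art

Let $\omega$ be the modulus of continuity of $x\mapsto\Pi_x$. Each property below holds for all instances with modulus $\omega$ exactly when the stated condition holds. The last column specializes to $\gamma$-Hölder kernels and to $a_n=(n+1)^{-\alpha}$, $b_n=(n+1)^{-\beta}$ with $\frac12<\alpha<\beta\le1$. We write $\tau:=(1-\beta)/\alpha$, which ranges over $[0,1)$.

| Almost sure property | Condition | Hölder case |
|---|---|---|
| Bounded iterates on feasible problems | (C1) $\ \sum_n b_n\,\omega(a_n)<\infty$ | $\tau<\gamma$ |
| $X_n$ tends to the optimum on feasible problems | (C2) $\ t_n\,\omega(a_n\sqrt{t_n})^2\to0$ | $\tau<\frac{2\gamma}{1+\gamma}$ |
| $Y_n/t_n\to v$ | (C3) $\ t_n\,\omega(a_nt_n)^2\to0$ | $\tau<\frac{2\gamma}{1+2\gamma}$ |

Necessity of (C2) is proved when $\omega(h)/h^\gamma$ is nonincreasing for some $\gamma<1$. For Lipschitz kernels, (C1) and (C2) always hold.

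The failures do not fade with the step sizes. Take $\alpha=0.55$ and $\beta=0.6$. A $\frac12$-Hölder kernel then makes $X_n$ converge to a non-optimal point of a feasible problem. A Lipschitz kernel makes $Y_n/t_n\to0$ on an infeasible problem. In both cases the empirical distribution of $\{S_n\}$ converges to $\mu$. Such failures require the rows of $C_\mu$ to be linearly dependent, as they are in every infeasible problem.

The general theory of [5], like [1–4], assumes bounded iterates. The stability criteria of [6, 7] rest on asymptotically stable limiting equations. When the rows of $C_\mu$ are dependent, our results show that the mean fields cannot decide stability, since stable and unstable instances share them. For independent samples, a stochastic primal-dual method is analyzed in [8] assuming that a saddle point exists.

The study of normalized iterates on inconsistent problems goes back to Pazy [9]. Infeasible problems have been treated for deterministic primal-dual methods [10, 11] and for random coordinate updates [12]. These works do not consider sampling that depends on the iterate.

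It is known that adaptive switching among kernels with a common stationary law can destroy that law, and that diminishing adaptation with uniform ergodicity restores it [13]. Parrondo's games [14] show a related effect of switching. In our examples the adaptation does diminish, but the multiplier grows and amplifies what remains of it. For the bias of constant step schemes see [15]. Summability conditions like (C1) are classical sufficient conditions on a single timescale [16, 17]. To our knowledge, the necessity of (C1), the thresholds (C2) and (C3), and the two kinds of wrong limit are new.

### 1.2 Overview of the analysis and organization of the paper

Section 2 collects elementary tools, and Section 3 states the assumptions and results. Both lines of (2) use the same state, so the bilinear terms cancel in a weighted energy. In Section 4 this gives growth bounds without a stability assumption. The Poisson equation method of [16] then shows that the sampling bias is $O(\omega(a_n(1+|Y_n|)))$.

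Section 5 derives the sufficient conditions from this bound. Section 6 constructs a chain that attains it: the primal iterate stores the previous symbol of the chain, and the kernel reads it back. Section 7 lists open directions.

## 2 Background

### 2.1 Moduli of continuity

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ that vanishes at $0$ and nowhere else. It is subadditive, $\omega(h)/h$ is nonincreasing, and $\omega(ch)/\omega(h)$ lies between $1$ and $c$. The $\gamma$-Hölder modulus is $\min(h^\gamma,1)$.

### 2.2 Negligible sequences

Let $a_n\in(0,1]$, $a_n\to0$ and $\sum a_n=\infty$. The *filter* of a sequence $\{e_n\}$ is defined by $R_0=0$ and $R_{n+1}=(1-a_n)R_n+a_ne_n$. We call $\{e_n\}$ *negligible* if $R_n\to0$. Negligible sequences form a vector space. This is a form of the Kushner–Clark condition [18], and the next lemma is standard. Its proof is in Appendix A.

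**Lemma 2.1** *[negligibility]*

(i) The sequence $\{e_n\}$ is negligible if
$$
\max\Big\{\Big|\sum_{j=n}^{k-1}a_je_j\Big|:\ k>n,\ \sum_{j=n}^{k-1}a_j\le2\Big\}\to0 .
$$
In particular, it is negligible if $e_n\to0$ or if $\sum a_ne_n$ converges.

(ii) If $d_{n+1}=(1-ca_n+o(a_n))d_n+a_ne_n$ with $c>0$ and $\{e_n\}$ negligible, then $d_n\to0$. For scalars $d_n\ge0$, the inequality "$\le$" suffices.

(iii) Let $\{t_n\}$ be deterministic with $a_nt_n\log n\to0$. Let $\{e_n\}$ be martingale differences with $|e_n|\le B_n$, where $B_n$ is predictable and a.s. $O(\sqrt{t_n})$. Then $\{e_n\}$ is a.s. negligible.

We use two further standard facts. A series of martingale differences converges a.s. on the event that its conditional variances are summable. If $\sum\epsilon_k$ converges and $c_k\uparrow\infty$, then $\sum_{k<n}c_k\epsilon_k=o(c_n)$ (Kronecker's lemma).

## 3 Recursion and assumptions

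Let $\mathcal S$ be finite, $C(s)\in\mathbb R^{d_2\times d_1}$ and $w(s)\in\mathbb R^{d_2}$. An *instance with modulus $\omega$* is a recursion (2) satisfying (A1)–(A3) for some constants $m,K>0$.

**(A1)** Each $f(\cdot,s)$ is $m$-strongly convex on $\mathbb R^{d_1}$, and $|g|\le K(1+|x|)$ for all $g\in\partial f(x,s)$.

**(A2)** The stochastic matrices $\Pi_x$ satisfy $\mu\Pi_x=\mu$ and $\|\Pi_x-\Pi_{x'}\|\le K\omega(|x-x'|)$. The matrix $G_x:=(I-\Pi_x+\mathbf 1\mu)^{-1}$ exists, and $\|G_x\|\le K$.

**(A3)** The variables $X_n,Y_n,S_n,g_n,M_n$ are adapted to a filtration $\{\mathscr F_n\}$, and
$$
\mathbb P(S_{n+1}=s\mid\mathscr F_n)=\Pi_{X_n}(S_n,s),\qquad \mathbb E[M_{n+1}\mid\mathscr F_n]=0,\qquad \mathbb E[|M_{n+1}|^2\mid\mathscr F_n]\le K .
$$

The step sizes are deterministic and always satisfy the following.

**(A4)** The sequences $a_n,b_n\in(0,1]$ and $\rho_n:=b_n/a_n$ decrease to zero, with $\sum b_n=\infty$ and $\sum a_n^2<\infty$. Moreover $b_{n+1}/b_n=1+o(a_n)$ and $a_nt_n\log n\to0$.

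The regularized objective of [1] satisfies (A1), and no differentiability is required. Assumption (A2) is a global version of the continuity and uniqueness assumed in [1]. The bound on $G_x$ follows from a Doeblin condition uniform in $x$.

Assumption (A4) adds mild regularity to the step size conditions of [1] and holds for all the power steps of Section 1.1. It implies
$$
a_{n+1}/a_n=1+o(a_n),\qquad \rho_n-\rho_{n+1}=o(b_n),\qquad \sum a_nb_n<\infty .
$$

The least residual $v$ satisfies $C_\mu^Tv=0$, and (1) is feasible if and only if $v=0$. Let $x^*$ minimize $f_\mu$ subject to $C_\mu x-w_\mu=v$.

**Theorem 3.1** *[sufficiency]* For every instance with modulus $\omega$, the following hold almost surely.

(i) If $v=0$ and (C1) holds, then the iterates are bounded.

(ii) If $v=0$ and (C2) holds, then $X_n\to x^*$.

(iii) Always $\limsup|Y_n|/t_n\le|v|$. If (C3) holds, then $Y_n/t_n\to v$.

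(iv) If $C_\mu$ has full row rank, then the iterates are bounded and $X_n\to x^*$, with no further condition.

When $\Pi_x$ does not depend on $x$, the proof applies with $\omega=0$, so none of (C1)–(C3) is needed.

**Theorem 3.2** *[necessity]* For every modulus $\omega$ there are a feasible instance $\mathbf F$ and an infeasible instance $\mathbf I$ with that modulus. Both have nine states, $d_1=5$, $d_2=1$, a quadratic objective and $M_n=0$, and each equation $C(s)x=w(s)$ is solvable. For all step sizes satisfying (A4) and all initial conditions, the following hold almost surely.

(i) If (C1) fails, then $\{Y_n\}$ is unbounded in $\mathbf F$.

(ii) If (C2) fails and $\omega(h)/h^\gamma$ is nonincreasing for some $\gamma\in(0,1)$, then $X_n\not\to x^*$ in $\mathbf F$.

(iii) If $t_n\omega(a_n\sqrt{t_n})^2\to\infty$ and $a_n/a_{n+1}=1+O(b_n/t_n)$, then $X_n\to x^\circ\neq x^*$ in $\mathbf F$. Here $x^\circ$ minimizes $f_\mu$ subject to $C(s)x=w(s)$ for *every* $s$.

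(iv) If (C3) fails, then $Y_n/t_n\not\to v$ in $\mathbf I$. If $t_n\omega(a_nt_n)^2\to\infty$, then $Y_n/t_n\to0$ in $\mathbf I$.

**Remark.**

(1) Condition (C1) implies (C2). By monotonicity it gives $t_n\omega(a_n)\to0$, and $\sqrt{t_n}\,\omega(a_n\sqrt{t_n})\le t_n\omega(a_n)$.

(2) The extra step size condition in Theorem 3.2(iii) holds for all power steps with $\beta<1$.

(3) No step sizes satisfying (A4) work for all uniformly continuous kernels. Let $\omega_0$ be the least concave majorant of $h\mapsto\sup\{t_n^{-1/2}:a_n\le h\}$, and put $\omega=\sqrt{\omega_0}$. This is a modulus, $\omega(h)/\sqrt h$ is nonincreasing, and $t_n\omega(a_n)^2\to\infty$. So parts (i), (ii) and (iv) of Theorem 3.2 all apply.

From now on we argue pathwise outside a null set. The positive constants $c,L$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the path. We write $\Delta X_n:=X_{n+1}-X_n$, and similarly for other sequences. We also set
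$$
C_n:=C(S_n),\qquad H_n:=1+|Y_n|,\qquad \omega_n:=\omega(a_nH_n),\qquad N_n:=1+|M_{n+1}| .
$$
Taking expectations shows that $\sum a_n^2N_n^2<\infty$.

## 4 Growth of the iterates and averaging

**Lemma 4.1** *[growth]* We have $|X_n|=O(H_n)$, and $H_n\le L(H_k+t_n-t_k)$ for all $k\le n$. Consequently
$$
H_n=O(t_n),\qquad a_nH_n\to0,\qquad |\Delta X_n|=O(a_nH_nN_n),\qquad |\Delta Y_n|=O(b_nH_n).
$$

**Proof.** The series $\sum a_nM_{n+1}$ converges, so the filter $R_n$ of $\{M_{n+1}\}$ tends to zero. The sequence $x_n:=X_n-R_n$ satisfies
$$
\Delta x_n=-a_n(g_n-R_n+C_n^TY_n).
$$
By (A1), $\langle g_n-R_n,x_n\rangle\ge\frac m2|x_n|^2-O(1)$ and $|g_n|=O(1+|x_n|)$. Hence, for large $n$,
$$
|x_{n+1}|^2\le(1-\tfrac m2a_n)|x_n|^2-2a_n\langle C_nx_n,Y_n\rangle+O(a_n+a_n^2|Y_n|^2), \tag{3}
$$
$$
|Y_{n+1}|^2=|Y_n|^2+2b_n\langle C_nx_n,Y_n\rangle+O\big(b_n|Y_n|+b_n^2(1+|x_n|^2)\big). \tag{4}
$$

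By (3), $|x_{n+1}|^2\le(1-\frac m4a_n)|x_n|^2+La_n(1+|Y_n|^2)$. By (4), the increment of $|Y_n|^2$ is $o(a_n)(1+|x_n|^2+|Y_n|^2)$. So
$$
\Lambda_n:=|x_n|^2-\tfrac{16L}{m}(1+|Y_n|^2)
$$
eventually satisfies $\Lambda_{n+1}\le(1-\frac m8a_n)\Lambda_n$. It is therefore bounded above, which gives $|X_n|=O(H_n)$.

Now put $E_n:=1+\rho_n|x_n|^2+|Y_n|^2$, so that $E_n\asymp H_n^2$. Multiply (3) by $\rho_n$, add (4), and use $\rho_{n+1}\le\rho_n$. The bilinear terms cancel, and
$$
E_{n+1}\le(1+O(a_nb_n))E_n+O(b_n)\sqrt{E_n}.
$$
Thus $\sqrt{E_{n+1}}\le(1+O(a_nb_n))\sqrt{E_n}+O(b_n)$. Since $\sum a_nb_n<\infty$, the bound on $H_n$ follows. The remaining claims follow from (2) and (A4). ∎

**Lemma 4.2** *[averaging]* Let $\phi:\mathcal S\to\mathbb R^k$ have $\mu$-mean zero, and let $\{B_n\}$ be an adapted $\mathbb R^k$-valued sequence.

(i) If $B_n=O(1)$ and $\Delta B_n=O(a_nN_n)$, then
$$
b_n\langle B_n,\phi(S_n)\rangle=O(b_n\omega_n|B_n|)+\epsilon_n,\qquad\text{where }\sum\epsilon_n\text{ converges.}
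$$

(ii) If $B_n=O(\sqrt{t_n})$, $\Delta B_n=O(a_n\sqrt{t_n}N_n)$ and $\omega_n|B_n|\to0$, then $\{\langle B_n,\phi(S_n)\rangle\}$ is negligible.

**Proof.** The functions $\hat\phi_x:=G_x\phi$ are uniformly bounded and solve $\hat\phi_x-\Pi_x\hat\phi_x=\phi$. Since $G_x-G_{x'}=G_x(\Pi_x-\Pi_{x'})G_{x'}$, the difference $\hat\phi_x-\hat\phi_{x'}$ is bounded by a constant times $\omega(|x-x'|)$. Put
$$
\psi_n:=\hat\phi_{X_n}(S_n),\qquad \zeta_{n+1}:=\psi_{n+1}-\mathbb E[\psi_{n+1}\mid\mathscr F_n],\qquad r_n:=\mathbb E\big[(\hat\phi_{X_{n+1}}-\hat\phi_{X_n})(S_{n+1})\mid\mathscr F_n\big].
$$
By (A3),
$$
\phi(S_n)=(\psi_n-\psi_{n+1})+\zeta_{n+1}+r_n . \tag{5}
$$
Lemma 4.1 and (A3) give $\mathbb E[|\Delta X_n|\mid\mathscr F_n]=O(a_nH_n)$. So $r_n=O(\omega_n)$ by Jensen's inequality.

(i) The sequence $b_nB_n$ tends to zero and has finite total variation. Summation by parts shows that $\sum b_n\langle B_n,\psi_n-\psi_{n+1}\rangle$ converges. The series $\sum b_n\langle B_n,\zeta_{n+1}\rangle$ converges because $\sum b_n^2<\infty$.

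(ii) The term $\langle B_n,r_n\rangle$ tends to zero, and $\langle B_n,\zeta_{n+1}\rangle$ is negligible by Lemma 2.1(iii). Next, $a_nB_n\to0$. On a window starting at $n$ with $\sum a_j\le2$, the total variation of $a_jB_j$ is at most a constant times
$$
\sum a_j^2\sqrt{t_j}\,N_j\le\Big(2\sup_{j\ge n}a_jt_j\Big)^{1/2}\Big(\sum_{j\ge n}a_j^2N_j^2\Big)^{1/2}\to0 .
$$
Summation by parts and Lemma 2.1(i) now handle the first term of (5). ∎

Since $r_n\to0$, averaging (5) over $n$ also shows that the empirical distribution of $\{S_n\}$ converges to $\mu$ in every instance.

## 5 Recursion analysis

In this section we prove Theorem 3.1. We first bound the multipliers and then treat the primal iterates.

### 5.1 Slower timescale recursion analysis

By optimality of $x^*$ there are $y^*$ and $g^*(s)\in\partial f(x^*,s)$ such that
$$
p(s):=g^*(s)+C(s)^Ty^*
$$
has $\mu$-mean zero. The functions $q(s):=C(s)x^*-w(s)-v$ and $\xi(s):=C(s)^Tv$ also have mean zero.

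For $\theta\in\{0,1\}$ put
$$
U_n:=X_n-x^*,\qquad W_n:=Y_n-y^*-\theta t_nv,\qquad E_n:=1+\rho_n|U_n|^2+|W_n|^2 .
$$
Then
$$
\begin{aligned}
\Delta U_n&=-a_n\big[g_n-g^*(S_n)+C_n^TW_n+p(S_n)+\theta t_n\xi(S_n)-M_{n+1}\big],\\
\Delta W_n&=b_n\big[C_nU_n+q(S_n)+(1-\theta)v\big].
\end{aligned}
$$
The bilinear terms cancel again. Strong convexity and Lemma 4.1 give
$$
\begin{aligned}
\Delta E_n\le{}&2b_n\big[-m|U_n|^2+(1-\theta)\langle v,W_n\rangle+\langle q(S_n),W_n\rangle\big]\\
&-2b_n\langle p(S_n)+\theta t_n\xi(S_n)-M_{n+1},U_n\rangle+O(a_nb_nH_n^2N_n^2).
\end{aligned} \tag{6}
$$

**Proposition 5.1** *[growth of the multipliers]* Theorem 3.1(iii) holds. Moreover $\sum_{k<n}b_k|U_k|^2=O(t_n^2)$, and this sum is $o(t_n^2)$ on the event $\{Y_n/t_n\to v\}$.

**Proof.** Apply Lemma 4.2(i) to the pairs $(W_n/t_n^2,q)$, $(U_n/t_n^2,p)$ and $(U_n/t_n,\xi)$. The series $\sum b_n\langle M_{n+1},U_n\rangle/t_n^2$ and $\sum a_nb_nN_n^2$ converge, and $\omega_n\to0$. So (6) becomes
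$$
\Delta E_n\le-2mb_n|U_n|^2+2(1-\theta)b_n\langle v,W_n\rangle+\theta\,O(b_nt_n\omega_n|U_n|)+o(b_nt_n)+t_n^2\epsilon_n,
$$
with $\sum\epsilon_n$ convergent. The third term is at most $mb_n|U_n|^2+\theta Lb_nt_n^2\omega_n^2$. Summing and using Kronecker's lemma,
$$
|W_n|^2+m\sum_{k<n}b_k|U_k|^2\le2(1-\theta)\sum_{k<n}b_k\langle v,W_k\rangle+\theta L\sum_{k<n}b_kt_k^2\omega_k^2+o(t_n^2). \tag{7}
$$
Note that $2\sum_{k<n}b_kt_k\sim t_n^2$.

Take $\theta=0$. The number $\ell:=\limsup|Y_n|/t_n$ is finite by Lemma 4.1, and (7) gives $\ell^2\le\ell|v|$. Both claims about $\sum b_k|U_k|^2$ also follow from (7).

Take $\theta=1$. We have $\omega_k=O(\omega(a_kt_k))$, so under (C3) the right side of (7) is $o(t_n^2)$. Hence $Y_n/t_n\to v$. ∎

**Proposition 5.2** *[feasible problems]* Let $v=0$. Under (C1), $H_n=O(1)$. Under (C2), $H_n=O(\sqrt{t_n})$.

**Proof.** Now $E_n\asymp H_n^2$ and $|\Delta E_n|=O(b_nH_n^2N_n)$. So $U_n/E_n$ and $W_n/E_n$ are $O(1/H_n)$ and satisfy the hypotheses of Lemma 4.2(i). Divide (6) by $E_n$ and use $\log(1+x)\le x$ to get
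$$
\log E_{n+1}-\log E_n\le Lb_n\frac{\omega(a_nH_n)}{H_n}+\epsilon_n, \tag{8}
$$
with $\sum\epsilon_n$ convergent. Since $\omega(a_nH_n)/H_n\le\omega(a_n)$, the first claim follows.

Assume (C2) and put $\Lambda_n:=\log(E_n/t_n)$. Whenever $\Lambda_n\ge0$ we have $H_n\ge c\sqrt{t_n}$, and so
$$
\frac{\omega(a_nH_n)}{H_n}=O\Big(\frac{\omega(a_n\sqrt{t_n})}{\sqrt{t_n}}\Big)=o(1/t_n).
$$
Also $\log t_{n+1}-\log t_n\ge b_n/(2t_n)$. Thus (8) gives $\Delta\Lambda_n\le\epsilon_n$ for all large $n$ with $\Lambda_n\ge0$, and $\Delta\Lambda_n\le o(1)$ in any case. Hence $\Lambda_n$ is bounded above. ∎

Together with Lemma 4.1, this proves Theorem 3.1(i).

### 5.2 Faster timescale recursion analysis

Let $P$ be the orthogonal projection onto the range of $C_\mu$, and put $Z_n:=PY_n$. The next proposition gives parts (ii) and (iv) of Theorem 3.1.

**Proposition 5.3** *[primal convergence]* Suppose that $v=0$ and (C2) holds, or that $C_\mu$ has full row rank. Then $\{Z_n\}$ is bounded and $X_n\to x^*$.

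**Proof.** *Step 1: removal of the noise.* In both cases $Pw_\mu=w_\mu$. Therefore
$$
\Delta X_n=-a_n(g_n+C_\mu^TZ_n)+a_ne_n,\qquad \Delta Z_n=b_n(C_\mu X_n-w_\mu)+b_ne_n',
$$
where
$$
e_n:=M_{n+1}-(C_n-C_\mu)^TY_n,\qquad e_n':=P\big[(C_n-C_\mu)X_n-w(S_n)+w_\mu\big].
$$
Let $R_n,R_n'$ be the filters of $e_n,e_n'$. We claim that both are $o(1+|Z_n|)$.

Under (C2), Proposition 5.2 gives $H_n=O(\sqrt{t_n})$ and hence $H_n\omega_n\to0$. Lemma 4.2(ii), with $B_n=Y_n$ and $B_n=(X_n,1)$, then gives $R_n,R_n'\to0$.

In the full rank case $Z_n=Y_n$. The same lemma, with these $B_n$ divided by $H_n$, shows that $e_n/H_n$ and $e_n'/H_n$ are negligible. Since $H_{n-1}/H_n=1+o(a_n)$, Lemma 2.1(ii) applies to $R_n/H_{n-1}$ and $R_n'/H_{n-1}$. This proves the claim.

Put $\tilde X_n:=X_n-R_n$ and $\tilde Z_n:=Z_n-\rho_nR_n'$. Using $\rho_n-\rho_{n+1}=o(b_n)$, we obtain
$$
\Delta\tilde X_n=-a_n(g_n+C_\mu^T\tilde Z_n+\delta_n),\qquad \Delta\tilde Z_n=b_n(C_\mu\tilde X_n-w_\mu+\delta_n'), \tag{9}
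$$
with $\delta_n,\delta_n'=o(1+|\tilde Z_n|)$.

*Step 2: boundedness.* We use a Lyapunov function with a cross term, as is usual for primal-dual flows [19]. Let $\kappa:=m/(2K^2)$ and
$$
V_n:=|\tilde Z_n|^2+\rho_n|\tilde X_n+\kappa C_\mu^T\tilde Z_n|^2 .
$$
By (9),
$$
\begin{aligned}
\Delta V_n\le{}&-2b_n\big[\langle g_n,\tilde X_n\rangle+\kappa\langle g_n,C_\mu^T\tilde Z_n\rangle+\kappa|C_\mu^T\tilde Z_n|^2+\langle w_\mu,\tilde Z_n\rangle\big]\\
&+o(b_n)(1+|\tilde X_n|^2+|\tilde Z_n|^2).
\end{aligned}
$$
By (A1) and Step 1,
$$
\langle g_n,\tilde X_n\rangle\ge\tfrac m2|\tilde X_n|^2-O(1)-o(|\tilde Z_n|^2),\qquad |g_n|\le K|\tilde X_n|+O(1)+o(|\tilde Z_n|).
$$
Further,
$$
\kappa K|\tilde X_n||C_\mu^T\tilde Z_n|\le\tfrac m4|\tilde X_n|^2+\tfrac\kappa2|C_\mu^T\tilde Z_n|^2 .
$$
Since $\tilde Z_n$ lies in the range of $C_\mu$, we have $|C_\mu^T\tilde Z_n|\ge c|\tilde Z_n|$. Altogether $\Delta V_n\le b_n(L-cV_n)$ for large $n$.

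So $\tilde Z_n$ and $Z_n$ are bounded, and $R_n,R_n',\delta_n,\delta_n'\to0$. Now (9) gives $|\tilde X_{n+1}|^2\le(1-ca_n)|\tilde X_n|^2+La_n$, so $X_n$ is bounded too.

*Step 3: the limit.* Let $\lambda(y)$ be the minimizer and $Q(y)$ the minimum of $f_\mu(x)+\langle y,C_\mu x-w_\mu\rangle$ over $x$. By strong convexity, $\lambda$ is Lipschitz and the concave function $Q$ has gradient $C_\mu\lambda(y)-w_\mu$.

Put $\lambda_n:=\lambda(Z_n)$, so that $\Delta\lambda_n=O(b_n)$. Then $D_n:=|\tilde X_n-\lambda_n|^2$ satisfies
$$
\Delta D_n=-2a_n\langle g_n+C_\mu^TZ_n,X_n-\lambda_n\rangle+o(a_n).
$$
Let $B_n:=(f(X_n,s)-f(\lambda_n,s))_{s\in\mathcal S}$, and let $\phi(s)$ be the $s$-th unit vector minus $\mu$. The subgradient inequality and strong convexity give
$$
\langle g_n+C_\mu^TZ_n,X_n-\lambda_n\rangle\ge\tfrac m2|X_n-\lambda_n|^2+\langle B_n,\phi(S_n)\rangle .
$$
The last term is negligible by Lemma 4.2(ii), because $f$ is locally Lipschitz and $H_n=O(\sqrt{t_n})$ in both cases. Lemma 2.1(ii) yields $D_n\to0$.

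Hence $\Delta\tilde Z_n=b_n(\nabla Q(\tilde Z_n)+o(1))$. Let $\mathcal Y$ be the set of maximizers of $Q$, which contains $y^*$. By concavity,
$$
\operatorname{dist}(\tilde Z_{n+1},\mathcal Y)^2\le\operatorname{dist}(\tilde Z_n,\mathcal Y)^2-2b_n\big(\max Q-Q(\tilde Z_n)\big)+o(b_n).
$$
On a bounded set, $\max Q-Q$ is bounded away from zero outside any neighborhood of $\mathcal Y$. So $\operatorname{dist}(\tilde Z_n,\mathcal Y)\to0$. Finally $\lambda=x^*$ on $\mathcal Y$, and hence $X_n\to x^*$. ∎

## 6 Sharpness: a chain that reads its past from the iterate

In this section we prove Theorem 3.2.

### 6.1 Construction

Let $\mathcal S$ be the set of pairs $s=(\sigma',\sigma)$ of complex cube roots of unity, with $\mu$ uniform. Write $x=(u,z,z')\in\mathbb R\times\mathbb C\times\mathbb C=\mathbb R^5$, and set
$$
f(x,s):=\tfrac12|x|^2-\operatorname{Re}\big(\overline{(\sigma-\sigma')}\,z'\big),\qquad C(s)x:=-u\operatorname{Re}\sigma-\operatorname{Re}\big(\overline{(\sigma-\sigma')}\,z\big).
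$$
Then $f_\mu(x)=\frac12|x|^2$, $C_\mu=0$ and $x^*=0$. The two instances differ only in $w$.

- In $\mathbf F$, $w(s):=-\operatorname{Re}\sigma$. Then $v=0$. The constraints hold in every state exactly when $u=1$ and $z=0$, so $x^\circ=(1,0,0)$.
- In $\mathbf I$, $w(s):=-1$. Then $v=1$.

Each individual constraint is solvable, because $\operatorname{Re}\sigma\neq0$.

Put $\chi(z):=\omega(|z|)z^2/|z|^2$, with $\chi(0):=0$, and let
$$
\Psi(x):=\tfrac16\big(\chi(z)+2\chi(z')\big).
$$
Under $\Pi_x$ the chain moves from $(\sigma',\sigma)$ to $(\sigma,\sigma'')$ with probability
$$
\tfrac13\Big[1+\operatorname{Re}(\sigma'')\operatorname{Re}\big(\sigma'\Psi(x)\big)\Big]. \tag{10}
$$

These numbers sum to one over $\sigma''$ and also over $\sigma'$, so $\mu\Pi_x=\mu$. Since $|\Psi|\le\frac12$, every entry of $\Pi_x^2$ is at least $\frac1{36}$. This bounds $G_x$ uniformly.

For $|z_1|\le|z_2|$ and $h=|z_1-z_2|>0$ we have $h\le2|z_2|$, and
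$$
|\chi(z_1)-\chi(z_2)|\le\omega(h)+4h\,\frac{\omega(|z_2|)}{|z_2|}\le9\,\omega(h).
$$
So (A1)–(A3) hold with $M_n=0$.

Write $S_n=(\sigma_{n-1},\sigma_n)$. The primal recursion is
$$
\begin{aligned}
u_{n+1}&=(1-a_n)u_n+a_nY_n\operatorname{Re}\sigma_n,\\
z_{n+1}&=(1-a_n)z_n+a_nY_n(\sigma_n-\sigma_{n-1}),\\
z'_{n+1}&=(1-a_n)z'_n+a_n(\sigma_n-\sigma_{n-1}).
\end{aligned} \tag{11}
$$
Both $X_n$ and $Y_n$ are $\mathscr F_{n-1}$-measurable. By (10), the *bias* of the chain is the real number
$$
\eta_n:=\mathbb E[\sigma_n\mid\mathscr F_{n-1}]=\tfrac12\operatorname{Re}\big(\sigma_{n-2}\Psi(X_{n-1})\big),\qquad \eta_0:=0 .
$$

For frozen $x$ the bias averages to zero. Along the recursion, however, $z_n$ and $z_n'$ record $\sigma_{n-1}$. The square in $\chi$ makes the reading insensitive to the sign of $Y_n$, and $z'$ sustains it when $Y_n$ is near zero. Put
$$
\bar\eta_n(y):=\tfrac1{12}\big(\omega(a_n|y|)+2\omega(a_n)\big).
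$$

**Lemma 6.1** *[memory]* In both instances,
$$
z_n=a_n\big(Y_n\sigma_{n-1}+o(H_n)\big),\qquad z_n'=a_n\big(\sigma_{n-1}+o(1)\big).
$$
For large $n$ we have $c\,\omega_n\le\eta_n\le L\,\omega_n$. Along the indices with $|Y_n|\ge1$, $\eta_n\sim\bar\eta_n(Y_n)$.

**Proof.** By (11), $D_n:=z_n-a_nY_n\sigma_{n-1}$ satisfies
$$
D_{n+1}=(1-a_n)D_n-a_n^2Y_n\sigma_{n-1}+(a_nY_n-a_{n+1}Y_{n+1})\sigma_n .
$$
The last term is $o(a_n^2H_n)$ by Lemma 4.1 and (A4). So $d_n:=D_n/(a_{n-1}H_{n-1})$ satisfies
$$
d_{n+1}=(1-a_n+o(a_n))d_n-a_n\Big[\frac{Y_{n-1}}{H_{n-1}}\sigma_{n-1}+o(1)\Big].
$$
The bracket is bounded. Hence $d_n$ is bounded, and $z_n=O(a_nH_n)\to0$. The same computation with $Y_n$ replaced by $1$ gives $z_n'\to0$. Therefore $\eta_n\to0$.

The martingale series $\sum a_n(Y_{n-1}/H_{n-1})(\sigma_{n-1}-\eta_{n-1})$ converges. So the bracket is negligible, and $d_n\to0$ by Lemma 2.1(ii). The argument for $z_n'$ is the same.

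Since $\sigma_{n-1}^3=1$, it follows that $\operatorname{Re}(\sigma_{n-1}\chi(z_n'))\sim\omega(a_n)$. Along the indices with $|Y_n|\ge\frac12$, likewise $\operatorname{Re}(\sigma_{n-1}\chi(z_n))\sim\omega(a_n|Y_n|)$. Along the other indices, eventually $|z_n|\le a_n$, and so $|\chi(z_n)|\le\omega(a_n)$.

Substitute these estimates into the formula for $\eta_{n+1}$. The claims follow, since $a_{n+1}/a_n\to1$ and $\Delta Y_n\to0$. ∎

**Lemma 6.2** *[balance]* In both instances,
$$
\sum_{k<n}b_kY_k\eta_k=\sum_{k<n}b_ku_k+o(t_n). \tag{12}
$$

**Proof.** By (11), $b_kY_k\operatorname{Re}\sigma_k=b_ku_k+\rho_k\Delta u_k$. We have $u_k=O(t_k)$ and $\rho_k\downarrow0$. Summation by parts and Kronecker's lemma therefore give $\sum_{k<n}\rho_k\Delta u_k=o(t_n)$.

The martingale series $\sum b_k(Y_k/t_k)(\operatorname{Re}\sigma_k-\eta_k)$ converges. Kronecker's lemma then lets us replace $\operatorname{Re}\sigma_k$ by $\eta_k$ at a cost of $o(t_n)$. ∎

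### 6.2 The infeasible instance

**Proof of Theorem 3.2(iv).** By Proposition 5.1 and the Cauchy–Schwarz inequality, the right side of (12) is $O(t_n^{3/2})$. It is $o(t_n^{3/2})$ if $Y_n/t_n\to v$.

Fix $\varepsilon>0$, and let $n$ be large with $|Y_n|\ge\varepsilon t_n$. By Lemma 4.1 there is $\delta\in(0,\frac12]$, independent of $n$, such that $H_k\ge\delta t_n$ on the window
$$
I_n:=\{k<n:\ t_k\ge(1-\delta)t_n\}.
$$
Since $\Delta Y_k\to0$, the sign of $Y_k$ is constant on $I_n$. By Lemma 6.1, $\eta_k\ge c\,\omega(a_nt_n)$ there. Hence
$$
\Big|\sum_{k\in I_n}b_kY_k\eta_k\Big|\ge c\,t_n^2\,\omega(a_nt_n).
$$

The sum on the left is a difference of two sums of the form (12). So $\sqrt{t_n}\,\omega(a_nt_n)$ is bounded along the indices with $|Y_n|\ge\varepsilon t_n$. If it tends to infinity, there are only finitely many such indices for each $\varepsilon$, and $Y_n/t_n\to0$.

If $Y_n/t_n\to v=1$, the same inequality gives $\sqrt{t_n}\,\omega(a_nt_n)\to0$, which is (C3). ∎

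### 6.3 The feasible instance

**Lemma 6.3** *[reduced recursion]* In $\mathbf F$, put $\varphi_n:=Y_n\bar\eta_n(Y_n)$. Then
$$
u_n=\varphi_n+o(1+|\varphi_n|). \tag{13}
$$
Moreover there is a sequence $\tilde Y_n=Y_n+o(1)$ with
$$
\Delta\tilde Y_n=b_n\eta_n(1-u_n)+O(a_nb_nH_n). \tag{14}
$$

**Proof.** Here $\Delta Y_n=b_nC_n(X_n-x^\circ)$. So $E_n:=1+\rho_n|X_n-x^\circ|^2+Y_n^2$ satisfies
$$
\Delta E_n\le-2b_n\langle g_n,X_n-x^\circ\rangle+O(a_nb_nH_n^2)\le-b_n|X_n|^2+O(b_n)+O(a_nb_n)E_n .
$$
It follows that $Y_n=O(\sqrt{t_n})$ and $\sum_{k<n}b_ku_k^2=O(t_n)$. As $b_k$ is nonincreasing and square summable, summation by parts gives $\sum b_k^2u_k^2<\infty$. We may therefore define
$$
\tilde Y_n:=Y_n+\sum_{k\ge n}b_k(\operatorname{Re}\sigma_k-\eta_k)(1-u_k).
$$
We have $\Delta Y_n=b_n(1-u_n)\operatorname{Re}\sigma_n+O(b_n|z_n|)$, so Lemma 6.1 gives (14).

By Lemma 2.1(iii), the filter $R_n$ of $Y_n(\operatorname{Re}\sigma_n-\eta_n)$ tends to zero. By Lemma 6.1, $Y_n\eta_n=\varphi_n+o(1+|\varphi_n|)$.

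Also $\Delta\varphi_n=o(a_n)(1+|\varphi_n|)$. For $|Y_n|\ge1$ this holds because $Y_{n+1}/Y_n$ and $a_{n+1}/a_n$ are $1+o(a_n)$. For $|Y_n|<1$, use in addition that $y\mapsto y\,\omega(a|y|)$ is 2-Lipschitz and that $\Delta Y_n=O(b_n)$. Hence, by (11),
$$
u_{n+1}-R_{n+1}-\varphi_{n+1}=(1-a_n)(u_n-R_n-\varphi_n)+o(a_n)(1+|\varphi_n|).
$$
Applying Lemma 2.1(ii) to $(u_n-R_n-\varphi_n)/(1+|\varphi_{n-1}|)$ gives (13). ∎

**Proof of Theorem 3.2(i)–(iii).** In all three parts (C1) fails, by Remark (1). So $\sum b_n\eta_n=\infty$ by Lemma 6.1.

(i) If $Y_n$ were bounded, (13) would give $u_n\to0$. Then (14) would give $Y_n\to\infty$, a contradiction.

In parts (ii) and (iii), condition (C2) fails. This forces $\omega(h)/h\to\infty$ as $h\to0$, since otherwise $\sqrt{t_n}\,\omega(a_n\sqrt{t_n})=O(a_nt_n)\to0$. So (14) becomes
$$
\Delta\tilde Y_n=b_n\eta_n\big(1-u_n+o(1)\big). \tag{15}
$$

(ii) Suppose that $X_n\to x^*=0$. By (15),
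$$
Y_n\sim A_n:=\sum_{k<n}b_k\eta_k,
$$
and $A_n$ eventually increases to infinity. By (12),
$$
A_n^2\sim2\sum_{k<n}b_k\eta_kY_k=o(t_n).
$$
So there is $k_0$ such that, for large $n$ and $k_0\le k<n$, we have $0<A_k\le\sqrt{t_n}$ and
$$
\eta_k\ge c\,\omega(a_nA_k)\ge c\,(A_k/\sqrt{t_n})^\gamma\,\omega(a_n\sqrt{t_n}).
$$
Multiply by $b_kA_k^{-\gamma}$ and sum over $k$. Since $A_{k+1}\sim A_k$,
$$
t_n^{1-\gamma/2}\,\omega(a_n\sqrt{t_n})\le L\sum_{k=k_0}^{n-1}A_k^{-\gamma}\Delta A_k=O(A_n^{1-\gamma})=o\big(t_n^{(1-\gamma)/2}\big).
$$
This is (C2), a contradiction.

(iii) By (13) and (15),
$$
\Delta\tilde Y_n=b_n\eta_n\big[1-\varphi_n+o(1+|\varphi_n|)\big]. \tag{16}
$$
Below any fixed level of $Y_n$ we have $\varphi_n\le o(1)$, so there $\Delta\tilde Y_n\ge\frac12b_n\eta_n$ for large $n$. Since $\Delta\tilde Y_n\to0$ and $\sum b_n\eta_n=\infty$, it follows that $Y_n\to+\infty$.

Let $\ell_n>0$ solve $\ell_n\bar\eta_n(\ell_n)=1$. Monotonicity and concavity of $\omega$ give
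$$
\ell_n\le\ell_{n+1}\le\ell_n\,a_n/a_{n+1}.
$$
For every $\varepsilon\in(0,1)$,
$$
\varepsilon\sqrt{t_n}\,\bar\eta_n(\varepsilon\sqrt{t_n})\ge\tfrac{\varepsilon^2}{12}\sqrt{t_n}\,\omega(a_n\sqrt{t_n})\to\infty .
$$
Thus $\ell_n^2=o(t_n)$. Consequently $\log(\ell_{n+1}/\ell_n)=O(b_n/t_n)=o(b_n/\ell_n^2)$, and $\sum b_n/\ell_n^2=\infty$.

Put $\Lambda_n:=\log(\tilde Y_n/\ell_n)$, so that $\Delta\Lambda_n\to0$. Fix $\varepsilon\in(0,1)$ and let $n$ be large.

- If $Y_n\ge(1+\varepsilon)\ell_n$, then $\varphi_n\ge1+\varepsilon$. By (16), $\Delta\tilde Y_n\le-\frac\varepsilon2b_n\eta_n$, and $\Lambda_n$ decreases.
- If $Y_n\le(1-\varepsilon)\ell_n$, then $\varphi_n\le1-\varepsilon$ and $\bar\eta_n(Y_n)/Y_n\ge\bar\eta_n(\ell_n)/\ell_n=\ell_n^{-2}$. By (16), $\Delta\Lambda_n\ge\varepsilon b_n/(4\ell_n^2)$.

Neither case can persist, because both drifts have divergent sums. In each case $\Lambda_n$ moves toward zero, and its increments vanish. Hence $Y_n/\ell_n\to1$.

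It follows that $\varphi_n\to1$, and $u_n\to1$ by (13). Since $z_n,z_n'\to0$, we conclude that $X_n\to x^\circ$. ∎

## 7 Conclusions and directions for future work

A dependence of the kernel on the iterate that preserves $\mu$ produces a sampling bias of order at most $\omega(a_n(1+|Y_n|))$, and this order is attained. When $C_\mu$ has full row rank, the mean field absorbs the bias. Otherwise the multiplier can grow along $\ker C_\mu^T$ and amplify it. Conditions (C1)–(C3) mark where this destroys stability, optimality and the detection of infeasibility.

Three questions remain open.

1. Necessity of (C2) was proved under a regularity condition on $\omega$. The exact criterion for arbitrary moduli is not settled here.
2. The construction uses the convention of [1] that $S_{n+1}$ is drawn from $\Pi_{X_n}$. The thresholds may differ if it is drawn from $\Pi_{X_{n+1}}$, or if the kernel is refreshed only rarely.
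3. We treated affine equality constraints. Inequality constraints with projected multipliers would need further arguments.

## Appendix A. Proof of Lemma 2.1

(i) Divide the integers into consecutive blocks on which $1\le\sum a_j\le2$. Let a block start at $n$, and let $k>n$ be at most the start of the next block. Then
$$
R_k=R_n\prod_{j=n}^{k-1}(1-a_j)+\sum_{j=n}^{k-1}a_je_j\prod_{i=j+1}^{k-1}(1-a_i).
$$
The weights in the sum are nondecreasing in $j$ and lie in $[0,1]$. By summation by parts, the sum is at most twice the maximum in the hypothesis. Over a full block the first product is at most $e^{-1}$. Hence $R_k\to0$.

(ii) The difference $d_n':=d_n-R_n$ satisfies $d_{n+1}'=(1-ca_n+o(a_n))d_n'+o(a_n)$, so $d_n'\to0$. With an inequality we get $\limsup d_n'\le0$, which suffices when $d_n\ge0$.

(iii) It is enough to treat one coordinate of $e_n\mathbf 1\{B_n\le L\sqrt{t_n}\}$ for each fixed integer $L$. By the maximal Azuma–Hoeffding inequality, the maximum in (i) exceeds $\varepsilon$ with probability at most
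$$
2\exp\Big(-\frac{\varepsilon^2}{4L^2\sup_{j\ge n}a_jt_j}\Big).
$$
This is summable in $n$, since the supremum is $o(1/\log n)$. The Borel–Cantelli lemma completes the proof. ∎
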